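# Quantifying over Optimum Answer Sets without Guessing Twice

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak constraints can be removed from an ASP(Q) program by cloning the subprogram that contains them and comparing each answer set with those of the clone. This can double the *guess depth*, the number of choice atoms enabled along one branch of the evaluation, and so square the search space. We ask whether the second guess is necessary.

For ground guess-and-check programs we give a randomized polynomial-time rewriting that avoids it. A program of size $s$ and guess depth $n\ge 8\log s$, with arbitrary weights, levels and quantifier prefix, becomes a plain program of guess depth $n+O(n^{2/3}\log^{1/3}s)$. Coherence is preserved except with probability $2^{-s}$. For fixed $\varepsilon>0$ and $s=2^{o(n)}$, depth $(1+\varepsilon)n$ is reached with $2d+O(\varepsilon^{-2})$ quantifiers, where $d$ is their original number. Conversely, a black-box rewriting of one optimizing quantifier into $d\ge2$ plain ones, with $2^{o(n)}$ calls to the source, needs depth $(1+\frac1{d-1}-o(1))n$, even if it is randomized.

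The construction also gives probabilistic De Morgan formulas of size $N^{1+o(1)}$ for each bit of the minimum of $N$ numbers of $N^{o(1)}$ bits.

## 1 Introduction

Answer Set Programming with Quantifiers, or ASP(Q), models problems in the Polynomial Hierarchy by quantifying over answer sets (Amendola et al. 2019). Mazzotta, Ricca and Truszczynski (2024) added weak constraints (Buccafurri et al. 2000) to it. In their language, ASP$^\omega$(Q), quantifiers range over *optimal* answer sets.

One of their motivations is that optimization in plain ASP(Q) is redundant. One guesses an answer set, guesses a second one in a clone of the program, and checks that the second is no better. Their rewriting into ASP(Q) follows this pattern. The later rewriting of Cuteri, Mazzotta and Ricca (2026) saves a quantifier for two-quantifier programs, but it also copies a subprogram. In both, a choice among $2^n$ candidates becomes a choice among $4^n$ pairs. One can guess the optimal cost instead, but with $n$ levels or $n$-bit weights this can be just as expensive.

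It is natural to ask whether this redundancy is forced by the plain language. We measure it by the *guess depth*, the largest number of choice atoms enabled along one branch of the evaluation. The answer depends on how many quantifiers the plain program may use.

* **With enough quantifiers, the second guess can be avoided.** A ground guess-and-check program of guess depth $n$ and size $2^{o(n)}$ can be rewritten, in randomized polynomial time, into a plain one of guess depth $n+o(n)$ with the same coherence (Theorem 2). Almost every seed works for all programs of a given size at once.
* **With few quantifiers, black-box rewritings cannot avoid it.** With $2^{o(n)}$ calls to the source, two quantifiers require depth $2n-o(n)$, so cloning is optimal there. The number of quantifiers needed for depth $(1+\varepsilon)n$ lies between $1+1/\varepsilon$ and $O(1/\varepsilon^2)$ (Theorem 3 and Corollary 2).

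The main tool is a formula of almost linear size for the minimum of a list (Theorem 1). Our results concern the search space. The rewritten program is polynomially longer than its source, and we make no claim about solver performance.

## 2 Quantified Answer Set Programming with Weak Constraints

We recall the language and introduce our measure. All programs are ground, logarithms are binary, and the constants in $O(\cdot)$ are absolute.

*Syntax and semantics.* A program has the form
$$\Pi=\Box_1P_1\cdots\Box_dP_d:C,\qquad \Box_i\in\{\exists,\forall\},$$
where each $P_i$ may contain weak constraints and $C$ is stratified with hard constraints. The quantifier $\Box_i$ ranges over the optimal answer sets of $P_i$, with the previously selected answer set fixed. The program is *coherent* if the resulting quantified statement that $C$ has an answer set is true. It is *plain* if it has no weak constraints. Global weak constraints do not affect coherence and are omitted.

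We adopt the stratified definition assumption of Mazzotta et al. (2024): a head atom of $P_i$, or of $C$, occurs in no earlier subprogram.

*Guess-and-check programs.* We use the generate, define and test form (Lifschitz 2002). Each $P_i$ consists of:

* choice rules $\{g\}\leftarrow G$, one for each *choice atom* $g$, whose *guard* $G$ is a possibly empty conjunction of literals over earlier subprograms;
* stratified normal rules whose heads are not choice atoms;
* hard constraints, and weak constraints with weights and levels in binary.

Any normal subprogram can be put in this form. For each negated atom $a$, add a choice atom $g_a$, replace $\mathord\sim a$ by $\mathord\sim g_a$ in the rules, and constrain $a$ and $g_a$ to agree.

Once the earlier answer sets are fixed, a choice atom is *enabled* if its guard is true. A *guess* $y$ assigns a bit to each enabled atom and determines one model of the stratified rules. The guess is *feasible* if this model satisfies the hard constraints. Feasible guesses correspond exactly to answer sets.

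We write the cost of a guess as a bit string $cost(y)$, listing the levels from highest to lowest, each shifted to be nonnegative and given a fixed width. The optimal guesses are then the feasible ones with lexicographically least $cost(y)$. A program has *size at most* $s$ if it is encoded in at most $s$ bits and its cost strings fit in $s-2$ bits. Feasibility and costs are computable in polynomial time.

**Definition 1 (Guess depth).** A *state* $v$ is a sequence of feasible guesses for $P_1,\dots,P_{i-1}$. It is *complete* if $i=d+1$. Let $|v|$ be its total number of bits, and let $m(v)$ be the number of choice atoms of $P_i$ that it enables, with $m(v)=0$ for complete states. The *guess depth* of $\Pi$ is $\max_v(|v|+m(v))$.

A program of guess depth $n$ thus has an evaluation tree with at most $2^n$ branches.

**Example 1 (Two ways of guessing twice).** Let $P$ have $n$ unguarded choice atoms, stratified rules defining $a_1,\dots,a_n$, and the weak constraints $\leftarrow_w a_i\ [1@i]$. Then $\exists P:C$ has guess depth $n$. The transformation $col_4$ of Mazzotta et al. (2024) returns
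$$\exists\,\mathcal R(P)\ \ \forall\, clone^o(\mathcal R(P))\cup check(P)\ :\ C\cup\{\leftarrow dom_P\}.$$
Here $\mathcal R(P)$ is $P$ without its weak constraints, and $check(P)$ derives $dom_P$ when the clone is cheaper. This program has guess depth $2n$.

Alternatively, one guesses a cost $t$ and lets the universal player select one of two checks: that a feasible guess of cost $t$ satisfies $C$, or that no feasible guess is cheaper. Since $t$ has $n$ bits, this gives depth $2n+1$.

## 3 Formulas and selection terms

It is convenient to build a large formula first and to encode it as a small program afterwards.

*Formulas.* A *formula* is a tree of $\vee$ and $\wedge$ nodes of arbitrary fan-in. A node of fan-in $f$ costs $\lceil\log f\rceil$ bits. The *length* of a formula is the largest total cost of a branch, and its *height* is the largest number of inner nodes on a branch. Pushing a negation to the leaves changes neither.

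**Lemma 1 (From formulas to programs).** *Let $\Phi$ have constant leaves, length at most $D$ and height at most $h$. Suppose a Boolean circuit maps each sequence of child indices to the type and fan-in of the node reached, or to its value if it is a leaf. Then, in time polynomial in $D$, $h$ and the circuit size, one can build a plain alternating guess-and-check program with $2h$ quantifiers and guess depth at most $D$ that is coherent iff $\Phi$ is true.*

*Proof.* For each $i\le h$, use an existential and a universal subprogram, each with $D$ choice atoms. Suppose the first $i-1$ pairs lead to a node of fan-in $f$. We enable $\lceil\log f\rceil$ atoms of the existential subprogram if the node is $\vee$, and of the universal one if it is $\wedge$. They select a child, with an index out of range selecting the last one. No other atom of the pair is enabled, and none is enabled after a leaf has been reached.

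Copies of the circuit, written as acyclic rules, compute the guards of the next pair; the first pair is hard-wired. The only hard constraint is in the final program and requires the leaf to be true. Induction on the tree gives the claim. ∎

*Selection terms.* A *table* $x$ maps addresses to *keys* in $\{0,1\}^L$, ordered lexicographically. In this section keys end in $0$, and $\infty=1^L$ means "nothing found". A *term* maps a table to one of its keys or to $\infty$. Terms are built as follows.

* $\mathrm{Read}(y,\chi)$ is $x(y)$ if the predicate $\chi$ holds of $x(y)$, and $\infty$ otherwise.
* $\mathrm{Min}(U_1,\dots,U_f)$ is the least value of its arguments.
* $\mathrm{Only}(U_1,\dots,U_f)$ is $z$ if $z$ is the only value other than $\infty$ among its arguments. If there is no such value, or more than one, it is $\infty$.
* $\mathrm{Cut}(U,V)$ is $U$ if $U\le V$, and $\infty$ otherwise.
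* $\mathrm{Case}(g,V;U_1,\dots,U_f)$ is $U_{g(V)}$, where $g:\{0,1\}^L\to\{1,\dots,f\}$.

For a term $U$ and a predicate $\varphi$ on $\{0,1\}^L$, we define a formula $[\varphi(U)]$ with value $\varphi(U)$. Its leaves are constants or *tests* $\psi(x(y))$ on single entries. For a Read term, it is one test.

**Lemma 2 (Cost of the operations).** *For each of the other four operations, $[\varphi(\cdot)]$ is a formula of constant height whose leaves are constants or formulas $[\psi(U)]$ for arguments $U$. Its length is $O(\log L)$, plus $2\log f$ for Min, and plus $\log f$ for Only and for Case.*

*Proof.* Write $U^j$ for the $j$-th bit of $U$. The comparison $U\le V$ is
$$\bigwedge_j\Big([U^j=0]\vee[V^j=1]\vee\bigvee_{j'<j}\big([U^{j'}=0]\wedge[V^{j'}=1]\big)\Big).$$
For Min, Cut and Case use, respectively,
$$\bigvee_i\Big([\varphi(U_i)]\wedge\bigwedge_{i'}U_i\le U_{i'}\Big),$$
$$\big(U\le V\wedge[\varphi(U)]\big)\vee\big(\neg(U\le V)\wedge\varphi(\infty)\big),$$
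$$\bigvee_i\big([g(V)=i]\wedge[\varphi(U_i)]\big).$$
For Only, the presence of a key and the presence of two different keys are expressed by
$$E=\bigvee_i[U_i\ne\infty],\qquad K=\bigvee_j\ \bigwedge_{\beta\in\{0,1\}}\ \bigvee_i\,[U_i\ne\infty\text{ and }U_i^j=\beta].$$
The required formula is
$$\Big(\neg K\wedge\bigvee_i[U_i\ne\infty\text{ and }\varphi(U_i)]\Big)\vee\big((K\vee\neg E)\wedge\varphi(\infty)\big).$$
Each of its branches crosses at most one connective indexed by $i$. ∎

Intuitively, Min is the cloning pattern and pays for its index twice, while Only and Case pay once. We will therefore apply Min only to short lists.

## 4 A short formula for the minimum

**Theorem 1 (Formulas for the minimum).** *Let $k\ge2$ be an integer with $k^3\log s\le m\le s$. A seed of $s^{O(1)}$ random bits and a predicate $\varphi$ determine a formula over tests $\psi(x(y))$, of height $O(k^2)$ and length $m+O(m/k)$, with the following property. For every table $x:\{0,1\}^m\to\{0,1\}^s$, its value is $\varphi(\min_y x(y))$ with probability at least $1-2^{s-s^2}$.*

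*Given the seed, a circuit for $\varphi$ and a sequence of child indices, the node reached is computable in polynomial time. For a test, this includes $y$ and a circuit for $\psi$.*

The idea is as follows. Large keys can be discarded by comparing them with the minimum of a random sample, which is computed recursively. If the sample is $2^r$ times smaller than the table, the recursion saves $r$ bits, and about $2^r$ keys survive. Applying Min to the survivors would cost $2r$ bits. Instead, we spend about $r$ bits on hashes of longer and longer prefixes of the minimum. A leaf can test these hashes by itself, at no further cost.

*Conventions.* Put $b=\lceil m/k^2\rceil$ and $B=2^b$, and call a string of $b$ bits a *digit*. The hypothesis gives
$$B\ge s^k\ge k^6\ge4k^4.\tag{1}$$
Extend addresses to $k^2$ digits, and give the address $yy'$, where $y$ has $m$ bits, the key $x(y)\,y\,y'\,0$. The keys are now distinct, end in $0$, and have length $L=O(s)$. A test on a new entry is a test on an old one, and the new minimum begins with the old minimum. So it suffices to treat such tables.

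We identify addresses with their keys, and give the least key *rank* $1$. The string $z|j$ is $z$ with all bits after the $j$-th set to $0$.

*Shuffles.* A *shuffle* is a random bijection $\sigma(y)=Ry+e$ of the addresses, over $\mathbb F_2$. The matrix $R$ is uniformly random among upper triangular matrices with unit diagonal, and $e$ is an independent uniform vector. For $y\ne y'$,
$$\Pr[\sigma(y)\text{ and }\sigma(y')\text{ share their first }u\text{ digits}]\le B^{-u}.\tag{2}$$
Indeed, let $j$ be the last coordinate where $y$ and $y'$ differ. Coordinate $j$ of $R(y+y')$ is $1$, and the earlier coordinates are independent and uniform.

Let $S(\sigma,u)$ be the set of addresses $y$ such that $\sigma(y)$ begins with $u$ zero digits. Since $\sigma(y)$ is uniform and independent of $R$, this set contains a given address with probability $B^{-u}$, and two given addresses with probability at most $B^{-2u}$. The size of its intersection with a fixed set $Y$ thus has variance at most its mean. The union bound and Chebyshev's inequality give
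$$\Pr[S(\sigma,u)\cap Y\ne\emptyset]\le|Y|/B^u,\qquad \Pr[S(\sigma,u)\cap Y=\emptyset]\le B^u/|Y|.\tag{3}$$

*The construction.* We define a term $T_\ell$ for tables whose addresses have $\ell\le k^2$ digits. For $\ell\le k+1$, it is Min of all entries. For $\ell\ge k+2$, it is Min of $s^2$ independent trials. The random choices for different $\ell$ are independent, and all occurrences of one $T_\ell$ share theirs. Hence the seed has polynomial length.

**Definition 2 (Trial).** Draw independently shuffles $\sigma,\sigma',\sigma_1,\dots,\sigma_k$ and uniform linear maps $h_1,\dots,h_{k-1}:\mathbb F_2^L\to\mathbb F_2^b$. Put $S_i=S(\sigma_i,k-i)$ and $u^*=\ell-k+2$.

For $k+1\le j\le\ell-2$, the *threshold* $\Theta_j$ is $T_{\ell-j}$ applied to the subtable $w\mapsto x(\sigma'^{-1}(0^{jb}w))$. This subtable lists the keys of $S(\sigma',j)$.

For $J=(j_1,\dots,j_{k-1})\in\{1,\dots,L\}^{k-1}$ and a digit string $\rho=c_1\cdots c_{i-1}$ with $1\le i\le k$, define the *filter*
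$$F_{J,\rho}=\{y\in S_i:\ h_a(x(y)|j_a)=c_a\text{ for all }a<i\}.$$
Let $R_y$ be the Read term that returns $x(y)$ iff $y\in F_{J,\rho}$. For a string $w$ of $u$ digits, put
$$U_w=\begin{cases}\mathrm{Only}\big(R_y:\ \sigma(y)\text{ begins with }w\big)&\text{if }u=u^*,\\ \mathrm{Only}\big(\mathrm{Cut}(U_{wc},\Theta_{k+u-3}):\ c\text{ a digit}\big)&\text{if }4\le u<u^*.\end{cases}$$
The terms $R_y$ and $U_w$ depend on $J$ and $\rho$. Next put
$$\mathit{Sieve}_{J,\rho}=\mathrm{Min}(U_w:\ w\text{ has four digits}),$$
$$V_{J,\rho}=\mathrm{Min}(\mathit{Sieve}_{J,\rho'}:\ \rho'\text{ a prefix of }\rho),$$
where the prefixes include $\rho$ itself and the empty string $\lambda$. Finally, with $g_i(z)=h_i(z|(j_i-1))$, put
$$G_{J,\rho}=\begin{cases}V_{J,\rho}&\text{if }i=k,\\ \mathrm{Case}\big(g_i,V_{J,\rho};\ G_{J,\rho c}:\ c\text{ a digit}\big)&\text{if }i<k.\end{cases}$$
The *trial* is Min of the terms $G_{J,\lambda}$ over all $J$.

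Roughly, a sieve extracts a small key that passes the current filter. That key reveals a prefix of the minimum, and the hash of the prefix tightens the filter for the next, denser sample.

**Lemma 3 (Correctness of a trial).** *Fix a table. With probability at least $1/2$, the shuffles and linear maps of a trial have the following property: if every $\Theta_j$ returns the minimum of its subtable, then the trial returns the minimum of the table.*

*Proof.* Let $t$ be the minimum. Every term returns a key or $\infty$, so it suffices to find one $J$ with $G_{J,\lambda}=t$.

(Choice of $J$) For a key $z\ne t$, let $\delta(z)$ be the first position where $z$ differs from $t$, and put $\delta(t)=L$. Three facts follow at once:

* $t$ has a $0$ at position $\delta(z)$;
* $z\le z'$ implies $\delta(z)\ge\delta(z')$;
* only $t$ has $\delta=L$.

For $1\le i\le k$ put
$$z_i=\min S_i,\qquad j_i=\max_{a\le i}\delta(z_a),\qquad Z_i=\{z:\ z|j_i=t|j_i\}.$$
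Since $S_k$ is the whole table, $j_k=L$. The sets $Z_i$ decrease with $i$, and
$$|Z_i|\le\operatorname{rank}(z_i).\tag{4}$$
Indeed, if $z_i=t$ then $Z_i=\{t\}$, and otherwise every member of $Z_i$ is smaller than $z_i$.

Take $J=(j_1,\dots,j_{k-1})$ and $c_i=h_i(t|j_i)$. Write $F_i$, $\mathit{Sieve}_i$ and $V_i$ for the objects indexed by $J$ and $c_1\cdots c_{i-1}$. Let $\theta_j=\min S(\sigma',j)$.

(Good events) Consider the following three events.

* **E1.** $\operatorname{rank}(z_i)\le B^{k-i+1}$ for all $i\le k$.
* **E2.** $B^{j-1}<\operatorname{rank}(\theta_j)\le B^{j+1}$ for all $k+1\le j\le\ell-2$.
* **E3.** For all $i\le k$ and $4\le u\le u^*$, there is no $z\in F_i\setminus\{z_i\}$ of rank at most $B^{k+u-2}$ such that $\sigma(z)$ and $\sigma(z_i)$ share their first $u$ digits.

By (3), E1 fails with probability at most $k/B$, and E2 with probability at most $2\ell/B$.

For E3, fix $i$ and $u$. Condition on values of $\sigma_1,\dots,\sigma_{i-1}$ that satisfy E1 for the indices below $i$. This fixes $j_a$ and $Z_a$ for $a<i$. Let $Z_0$ contain all keys.

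Consider a key $z$, and let $a<i$ be the largest index with $z\in Z_a$. Then $z$ passes the first $a$ hash tests of $F_i$. It passes each of the other $i-1-a$ tests independently with probability $1/B$. Independently again, it lies in $S_i$ with probability $B^{-(k-i)}$. Hence $\Pr[z\in F_i]=B^{a-(k-1)}$.

By (4) and E1, $|Z_a|B^a\le B^{k+1}$ for $1\le a<i$. So the expected number of members of $F_i$ of rank at most $B^{k+u-2}$ is at most
$$B^{-(k-1)}\big(B^{k+u-2}+(i-1)B^{k+1}\big)\le kB^{u-1}.$$
The shuffle $\sigma$ is independent of $F_i$ and $z_i$. By (2), the pair $(i,u)$ therefore violates E3 with conditional probability at most $k/B$.

There are at most $k\ell$ such pairs. By $\ell\le k^2$ and (1), the probability that one of the three events fails is at most
$$(k+2\ell+k^2\ell)/B\le2k^4/B\le1/2.$$
Assume from now on that E1, E2 and E3 hold, and that $\Theta_j=\theta_j$ for all $j$.

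(The sieve) We claim that $z_i\in F_i$ implies $\mathit{Sieve}_i\le z_i$. Let $w_u$ be the first $u$ digits of $\sigma(z_i)$. We show $U_{w_u}=z_i$ by downward induction on $u$. Note that any key returned by $U_w$ lies in $F_i$, and its image under $\sigma$ begins with $w$.

For $u=u^*$, every key has rank at most $B^\ell=B^{k+u^*-2}$. By E3, $z_i$ is the only key among the arguments of $U_{w_u}$.

For $u<u^*$, put $j=k+u-3\ge k+1$. By E1 and E2,
$$\operatorname{rank}(z_i)\le B^k\le B^{j-1}<\operatorname{rank}(\theta_j),$$
so $z_i$ survives the Cut. Every surviving key has rank at most $B^{j+1}=B^{k+u-2}$, so it equals $z_i$ by E3. The case $u=4$ proves the claim.

(The search) We show by induction on $i$ that $V_i$ is a key with $\delta(V_i)\ge j_i$.

* For $i=1$ we have $z_1\in F_1=S_1$, so $V_1\le z_1$.
* If $j_i=j_{i-1}$, it suffices that $V_i\le V_{i-1}$.
* Otherwise $\delta(z_i)=j_i>j_{i-1}$. Then $z_i\in Z_{i-1}$, so $z_i\in F_i$ and $V_i\le z_i$.

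Since $t$ has a $0$ at position $j_i$, it follows that $V_i|(j_i-1)=t|j_i$. Thus $g_i(V_i)=c_i$ for $i<k$, and the Case operations select $c_1,\dots,c_{k-1}$ in turn. Hence $G_{J,\lambda}=V_k$, and $\delta(V_k)\ge j_k=L$ gives $V_k=t$. ∎

*Proof of Theorem 1.* The formula is $[\varphi(T_{k^2})]$, with $\varphi$ applied to the first $s$ bits of the key.

(Error) Let $p_\ell$ be the largest probability, over all tables, that $T_\ell$ misses the minimum. It is $0$ for $\ell\le k+1$. For larger $\ell$, the trials use at most $s^2k^2$ distinct thresholds. Their subtables are chosen independently of the random choices inside them. By Lemma 3,
$$p_\ell\le2^{-s^2}+s^2k^2\max_{\ell'\le\ell-k-1}p_{\ell'}.$$
The recursion has at most $k$ levels. Since $k^2\le s$ and $4k\log s\le s$,
$$p_{k^2}\le2^{-s^2}(1+s^2k^2)^k\le2^{-s^2}s^{4k}\le2^{s-s^2}.$$

(Length and height) Follow a branch that enters $T_\ell$ with $\ell\ge k+2$, and apply Lemma 2. The Min operations over trials, over $J$ and over prefixes cost $O(k\log s)$ bits together. Every other operation costs $O(\log s)$ bits plus the following number of digits:

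* one for each of at most $k-1$ Case operations;
* eight for the Min in the sieve;
* one for each Only with $u<u^*$, and $\ell-u^*$ for the last Only;
* none for a Cut.

Suppose the branch enters $\Theta_j$, where $j=k+u-3$. It has then crossed $u-3=j-k$ Only operations. So it has spent at most
$$(k-1)+8+(j-k)=j+7$$
digits in $O(j)$ operations, and it continues in $T_{\ell-j}$.

If the branch enters no threshold, it spends at most $(k-1)+8+(\ell-4)=\ell+k+3$ digits in $O(\ell)$ operations. This bound also covers $\ell\le k+1$, where the cost is $2\ell$ digits.

Each recursive call lowers $\ell$ by more than $k$, so a branch makes fewer than $k$ calls. In total it crosses $O(k^2)$ operations and spends at most $k^2+8k+3$ digits and $O(k^2\log s)$ further bits. As $b\le m/k^2+1$ and $k^2\log s\le m/k$, the length is $m+O(m/k)$.

(Computing a node) To follow a branch, we keep the current operation with its indices, the affine map giving the addresses of the current subtable, and the current predicate. That predicate is a Boolean combination of "$\ne\infty$" and one of the following: $\varphi$, a bit test, or a hash test. Each update takes polynomial time. ∎

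**Corollary 1 (De Morgan formulas).** *Each bit of the minimum of $N$ numbers of $N^{o(1)}$ bits is computed by a random De Morgan formula of depth $(1+o(1))\log N$, and hence of size $N^{1+o(1)}$, that errs with probability $o(1)$ on every input.*

*Proof.* Pad the list to $2^m$ entries, with $m=\lceil\log N\rceil$, by repeating an entry. Pad the numbers to $s\ge m$ bits, keeping $s=N^{o(1)}$. Apply Theorem 1 with $k=\lfloor(m/\log s)^{1/3}\rfloor$, which tends to infinity, and replace each connective by a balanced binary tree. Each test is a constant-size combination of conjunctions of $O(s)$ linear equations over $\mathbb F_2$ in $s$ variables. It therefore has depth $O(\log s)=o(m)$. ∎

## 5 Rewriting into plain ASP(Q)

We now treat an arbitrary quantifier prefix. Theorem 1 is needed only for subprograms that consume more than half of the remaining guess depth. For the others, an opponent who disputes optimality can use the bits that the rest of the program would have used.

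**Theorem 2 (Upper bound).** *There is a polynomial-time algorithm with the following specification. Its input consists of a ground guess-and-check ASP$^\omega$(Q) program $\Pi$ with $d$ quantifiers, a bound $s$ on its size, a bound $n$ on its guess depth, an integer $k\ge2$ with $k^3\log s\le n\le s$, and a seed of $s^{O(1)}$ bits. Its output is a plain alternating guess-and-check program $\Pi'$ with*
$$2d+O(k^2)\ \text{ quantifiers}\qquad\text{and}\qquad\text{guess depth at most }\ n+O(n/k).$$
*For each $s$, all but a fraction $2^{-s}$ of the seeds have the property that, for all such $\Pi$, $n$ and $k$, the program $\Pi'$ is coherent iff $\Pi$ is coherent.*

*Proof.* For a state $v$, let $val(v)\in\{0,1\}$ indicate whether the rest of $\Pi$ is coherent at $v$. Put $r(v)=n-|v|$ and $\Delta=2n/k$. Call an incomplete state *heavy* if
$$m(v)>r(v)-m(v)+\Delta,$$
and *light* otherwise. We define formulas $\Phi_v$ for $val(v)$. For complete $v$, the formula is the constant obtained by evaluating $C$.

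(Heavy states) Let $m=m(v)$, and define a table of $s$-bit strings by
$$x_v(y)=\begin{cases}1^s&\text{if }y\text{ is infeasible},\\ 0\ cost(y)\ \neg val(vy)&\text{if }y\text{ is feasible and the quantifier is }\exists,\\ 0\ cost(y)\ val(vy)&\text{if }y\text{ is feasible and the quantifier is }\forall.\end{cases}$$
For $\exists$, we have $val(v)=1$ iff the minimum ends in $0$. For $\forall$, we have $val(v)=1$ iff it ends in $1$. Both statements also hold when no guess is feasible.

Apply Theorem 1 with $k_v=\lfloor k(m/n)^{1/3}\rfloor$. Its hypotheses hold: $m>\Delta$ gives $k^3m/n>2k^2\ge8$, so $k_v\ge2$, and $k_v^3\log s\le m$.

For fixed $v$ and $y$, a test $\psi(x_v(y))$ is a constant, $val(vy)$ or $\neg val(vy)$. We can tell which by evaluating $\psi$ on at most two strings. Replacing the test by that constant, by $\Phi_{vy}$ or by $\neg\Phi_{vy}$ gives $\Phi_v$.

(Light states) At a light state we start a *run*. We branch on guesses $y_1,y_2,\dots$ for successive subprograms, using $\vee$ for $\exists$ and $\wedge$ for $\forall$. The run stops as soon as one of the following occurs:

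* a guess is infeasible;
* the run has used at least $\Delta$ bits;
* the state $v'$ reached is heavy or complete.

Let $Bad_a$ be true if $y_a$ is infeasible. Otherwise let it be the disjunction, over all guesses $y'$ at the same state, of the constant "$y'$ is feasible and cheaper than $y_a$". At the end of the run, place
$$\Big(\Phi_{v'}\wedge\bigwedge_a\neg Bad_a\Big)\ \vee\ \bigvee_{a\text{ universal}}\Big(Bad_a\wedge\bigwedge_{a'<a}\neg Bad_{a'}\Big),\tag{5}$$
omitting the first disjunct if the last guess is infeasible.

In (5), the first player to make a non-optimal guess loses, and $\Phi_{v'}$ decides if there is no such player. After optimal guesses, a non-optimal one therefore contributes *false* to a disjunction and *true* to a conjunction. By backward induction along the run, $\Phi_v$ is correct whenever all the formulas $\Phi_{v'}$ are.

(Length and height) Fix a branch of the formula for the empty state. The numbers $m(v)$ of the states it visits sum to at most $n$. We bound the excess over $n$.

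A heavy state more than halves $r$, so the $a$-th heavy state on the branch has $m\le n/2^{a-1}$. It contributes excess length $O\big((n/k)(m/n)^{2/3}\big)$ and height $O\big(k^2(m/n)^{2/3}\big)$. These geometric series sum to $O(n/k)$ and $O(k^2)$.

Every run but the last uses at least $\Delta$ bits, or is followed by a heavy state that does. So there are $O(k)$ runs. Passing through (5) to $\Phi_{v'}$ costs $O(1)$ bits and $O(1)$ nodes. The guesses in runs add at most $d$ nodes.

Finally, the branch may end in some $Bad_a$. This costs $O(\log s)$ bits plus the length of $y_a$. If $y_a$ is not the last guess of its run, its length is less than $\Delta$. If it is the last, it was made at a light state $w$, so its length is at most $r(w)-m(w)+\Delta$. In that case $r(w)-m(w)$ of the $n$ bits are still unused. Either way, the excess is at most $\Delta+O(\log s)$.

The formula thus has length $n+O(n/k)$ and height $d+O(k^2)$. Its nodes are computable in polynomial time, and so by a circuit constructible in polynomial time. Lemma 1 gives $\Pi'$.

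(Error) The seed consists of one seed of Theorem 1 for each admissible pair $(m,k_v)$. The tables $x_v$ are defined from the true values, so they do not depend on the seed. By induction, $\Pi'$ is correct if Theorem 1 succeeds on all of them.

There are at most $2^{s+1}$ programs, each with at most $s2^s$ incomplete states, and at most $s$ values of $k_v$. Since $s\ge8$, the total failure probability is at most $s^2\,2^{2s+1}\,2^{s-s^2}\le2^{-s}$. ∎

For $n\ge8\log s$, the choice $k=\lfloor(n/\log s)^{1/3}\rfloor$ gives guess depth
$$n+O(n^{2/3}\log^{1/3}s).$$
For fixed $\varepsilon>0$, $s=2^{o(n)}$ and large $n$, a suitable $k=O(1/\varepsilon)$ gives depth $(1+\varepsilon)n$ with $2d+O(\varepsilon^{-2})$ quantifiers. Fixing one good seed for each $s$ makes the rewriting deterministic with polynomial advice.

## 6 Lower bounds

We next show that the additional quantifiers are necessary for rewritings that do not inspect the source. One optimizing quantifier suffices for this.

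Consider $\exists P:C$, where $P$ has $n$ unguarded choice atoms, and put $N=2^n$. The *behavior* $X$ of this program tells, for each guess, whether it is feasible and, if so, its cost and whether it satisfies $C$. We consider costs in $\{0,\dots,N-1\}$. Every such behavior is that of some ground program with $n$ weak constraints, possibly of exponential size.

**Definition 3 (Black-box rewriting).** A *scheme* is a plain guess-and-check program, of any size, whose stratified rules may make $q\ge1$ non-recursive *calls* in total. A call reads $n$ atoms as a guess $y$ and returns $X(y)$ in fresh atoms. Guards, constraints and later calls may depend on the result.

A *black-box rewriting* with parameters $(d,q,D)$ is a distribution over schemes with $d$ quantifiers, $q$ calls, and guess depth at most $D$ for every $X$. For every $X$, the scheme must have the same coherence as the source with probability at least $2/3$.

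A call can be implemented by a renamed copy of the non-choice rules of $P$ and $C$, with violated constraints recorded in atoms. Cloning has parameters $(2,2,2n)$.

**Theorem 3 (Lower bound).** *Every black-box rewriting with $d\ge2$ satisfies*
$$D\ \ge\ \Big(1+\frac1{d-1}\Big)(n-\log q-5).$$

*Proof.* (Hard behaviors) In $X_0$, no guess is feasible. For $\tau=1,\dots,N/2$, choose a uniformly random infeasible guess $y_\tau$. Obtain $X_\tau$ by making $y_\tau$ feasible with cost $N-\tau$, and letting it satisfy $C$ iff $\tau$ is odd.

The coherence of the source changes at every step. The random scheme is correct on two consecutive behaviors with probability at least $1/3$. Its value therefore changes at least $N/6$ times in expectation.

We now bound the expected number of changes for a fixed scheme. We use only that, given the past, $y_\tau$ equals any particular guess with probability at most $2/N$.

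(The frontier) For each behavior, view the scheme as a game of $d$ moves. A player who makes an infeasible move loses, and the remaining moves are empty. Each play makes at most $q$ calls.

Put $D'=D(d-1)/d$. On each play, take the first node $v$ at which either $m(v)\ge D/d$ or the last move is due. These nodes form the *frontier*. Each has $|v|\le D'$, and we give it the weight $\omega(v)=2^{D'-|v|}\ge1$.

A uniformly random play reaches $v$ with probability $2^{-|v|}$, so the weights sum to $2^{D'}$. Moreover, each child of $v$ lies on at most $\omega(v)$ plays. Indeed, after the last move there is one play, and otherwise there are at most $2^{D-|v|-m(v)}\le\omega(v)$.

(Changes of the frontier) In step $\tau$, call a frontier node *disturbed* if $y_\tau$ is called on the way to it. This has probability at most $2q/N$. An undisturbed node stays on the frontier with the same weight. Call all other nodes of the next frontier *new*.

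The new nodes have the same total weight as the disturbed ones. Since weights are at least $1$, the expected number of new nodes in one step is at most $(2q/N)2^{D'}$.

(Changes of value) Call a frontier node *won* if the player moving there has a winning strategy. A *loss* occurs when an undisturbed node ceases to be won, and a *gain* when one becomes won.

Before the step, fix a winning child of each won node $v$. A loss at $v$ requires that $y_\tau$ be called on a play through that child. This has probability at most $2q\,\omega(v)/N$. So the expected number of losses in one step is also at most $(2q/N)2^{D'}$.

Over all steps, the expected number of new nodes and losses is thus at most $2q\,2^{D'}$. Now consider the number of frontier nodes that are not won. It starts at no more than $2^{D'}$, falls with each gain, and rises only through new nodes and losses. Hence the expected number of gains is at most $(2q+1)2^{D'}$.

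In a step with no new node, loss or gain, the tree above the frontier and the values on the frontier are unchanged. So is the value of the scheme. Therefore
$$N/6\le(4q+1)2^{D'}\le5q\,2^{D'},$$
which gives $D'\ge n-\log q-5$. ∎

**Corollary 2 (Quantifiers against guess depth).** *Consider black-box rewritings with $2^{o(n)}$ calls.*

1. *With two quantifiers, the least guess depth is $2n-o(n)$.*
2. *For fixed $0<\varepsilon\le1$ and large $n$, depth $(1+\varepsilon)n$ requires at least $1+1/\varepsilon$ quantifiers. It is attained with $O(\varepsilon^{-2})$ quantifiers and a single call.*

*Proof.* The lower bounds follow from Theorem 3; a scheme with one quantifier can be padded to two, and the proof of the theorem, with $D'=0$, excludes it outright. Cloning attains depth $2n$.

For the last claim, apply Theorem 1 with $m=n$, $s=n+2$ and $k=O(1/\varepsilon)$ to the table $x_v$ of the empty state. The shape of the formula does not depend on the table, and each leaf reads at most one entry. The program of Lemma 1 therefore needs one call, made in its final constraint program. ∎

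The next observation explains why Definition 1 counts only enabled atoms. If all declared choice atoms are counted, no number of quantifiers helps.

**Proposition 1 (Guards are essential).** *Let $n\ge2$. If the schemes of a black-box rewriting declare at most $a_\exists$ existential and $a_\forall$ universal choice atoms, then both numbers are at least $n-\log q-3$.*

*Proof.* With probability at least $1/3$, the scheme is coherent on $X_1$ and incoherent on $X_2$. A winning existential strategy on $X_1$ has at most $2^{a_\forall}$ plays, and it remains winning unless one of them calls $y_2$. Hence $1/3\le2q\,2^{a_\forall}/N$. The dual argument on $X_0$ and $X_1$ bounds $a_\exists$. ∎

## 7 Related Work

The closest work is the rewriting of Mazzotta et al. (2024) and its refinement for two quantifiers by Cuteri et al. (2026). Both are deterministic, use few quantifiers, and serve to locate reasoning tasks in the Polynomial Hierarchy. Both guess the optimized subprogram twice. Theorem 2 improves their worst-case guess depth from $2n$ to $n+o(n)$, for programs of size $2^{o(n)}$, at the price of randomness and more quantifiers. For a single subprogram, counting choice atoms is akin to measuring a backdoor to stratified programs (Fichte and Szeider 2015).

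Finding an extremum in few rounds is a classical problem (Valiant 1975; Reischuk 1985), and fast circuits for it have been studied in hardware design (Yüce 2013). Tournament algorithms save work by reusing the winners of earlier rounds. A formula has to recompute a winner at every use, so these savings do not transfer directly. Mahajan et al. (2018) study formulas for the maximum in the different, $(\min,+)$, model. For Boolean formulas on $N$ numbers of $s$ bits, the two methods of Example 1 give size $N\min(N,2^s)\,s^{O(1)}$. We know of no earlier almost linear bound for $s\ge\log N$.

Several ingredients of our proofs are standard. Thresholds drawn from samples go back to Floyd and Rivest (1975), and isolation by linear hashing to Valiant and Vazirani (1986). Hashes of prefixes are used in the tries of Willard (1983) and in the comparison protocol of Nisan (1993). Fixing one seed for all inputs is the argument of Adleman (1978). Theorem 3 counts changes of value, in the spirit of sensitivity bounds for bounded-depth circuits (Boppana 1997).

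## 8 Conclusion

Up to a sublinear term, and allowing a random seed, local weak constraints save no guess depth in ground guess-and-check programs of subexponential size. In the black-box setting they do save quantifiers: simulating one optimizing quantifier within a factor $1+\varepsilon$ of its guess depth takes $(1/\varepsilon)^{\Theta(1)}$ plain ones.

Two questions remain open. We have not closed the gap between $1/\varepsilon$ and $1/\varepsilon^2$. We also do not know whether a deterministic polynomial-time rewriting without advice can reach depth $(2-\varepsilon)n$.
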